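# Consistency and Convergence Rates of Sequential Graph Signal Sampling without Growth Conditions on the Hyperparameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lin, Xu, Feng and Hu proposed to estimate a graph signal by alternating expectation maximization (EM) with uncertainty sampling. They proved consistency assuming that EM finds a global maximizer of the marginal likelihood and that the resulting hyperparameters obey a growth condition. In this paper, both assumptions are removed, for a fixed connected graph with independent Gaussian noise. We require only a stopping test, which every EM fixed point and every sufficiently late EM iterate passes. For every signal, the posterior is then strongly consistent, and it contracts in probability at rate $t^{-1/2}$ in the sample size $t$, uniformly over bounded sets of signals. The earlier growth condition is shown to hold almost surely for nonconstant signals and to fail almost surely for constant ones. For nonconstant signals, we also obtain asymptotic normality and the exact almost sure rate. Finally, for every $\epsilon>0$ we exhibit a signal on a star graph whose mean square error, under the Laplacian smoothness prior, decays no faster than $t^{-\epsilon}$.

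**Keywords:** graph signal; sequential sampling; empirical Bayes; consistent estimation; convergence rate

## 1. Introduction

Measurements on sensor, social and other networks are conveniently described as signals on the vertices of a graph [1]. When measurements are costly, one has to decide where to take them. Established sampling methods do so using a known bandwidth [2,3] or a known Gaussian prior [4].

Lin et al. [5] treat the case where bandwidth, energy and noise level are all unknown. After each observation, their algorithm refits three hyperparameters by expectation maximization (EM). It then applies uncertainty sampling (US), that is, it observes the vertex of largest posterior variance. Their main theorem, to our knowledge the strongest guarantee for this algorithm, gives posterior consistency under two assumptions. First, EM must converge to the maximum marginal likelihood (MML) estimate. Second, the ratio of fitted prior precision to fitted noise precision must be $o(t)$. The second assumption concerns the random output of the algorithm and is supported in [5] by experiments. No rate for the estimation error is stated.

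The second assumption excludes the main difficulty. If the vertices observed so far have similar values, the fitted prior may become very confident that the signal is flat. US may then avoid the vertices that would refute this fit.

Related theory does not resolve this feedback. Petrone et al. [6] study empirical Bayes posteriors, but not designs steered by the fitted prior. Pronzato [7] and Freise et al. [8] prove consistency of adaptive optimal designs with parameters in a compact set. Wang [9] proves that the GP-UCB optimization algorithm with maximum likelihood hyperparameters has vanishing average regret. There, the hyperparameters lie in a known compact set, the noise variance is known, and the objective is drawn from the prior. When the prior scale is free to collapse, Bull [10] shows that expected improvement with noiseless observations can fail to converge.

In this paper, the hyperparameters are unrestricted and the signal is arbitrary and fixed. We assume only that EM is run until it passes an explicit test, and we prove that it always does. The results are as follows.

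- The posterior is strongly consistent for every signal and contracts in probability at rate $t^{-1/2}$, with a finite-sample polynomial tail bound (Theorem 1).
- The growth condition of [5] holds exactly for nonconstant signals. For these, the design becomes balanced and the estimate is asymptotically normal (Theorem 2).
- The mean square error has order $1/t$ when the signal values are distinct and nonzero. On star graphs with the smoothness prior, it can decay at an arbitrarily slow polynomial rate (Theorem 3).

The reason for consistency is that the noise itself forces exploration. On each geometric time scale, it has a chance of making the vertex averages look distinct, and this breaks any overconfident fit.

Sections 2 and 3 describe the model and the algorithm. Section 4 gives the asymptotic analysis, Section 5 treats the mean square error, and Section 6 concludes. Proofs are in the appendices.

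We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, $e_i$ for the coordinate vectors, and $\mathbf 1$ for the all-ones vector. The positive constants $c,c_1,\theta$ depend only on the quantities $N,\rho$ defined below, and $c$ may change from line to line.

## 2. System Model

### 2.1. Preliminaries

Consider a connected undirected graph with $N\ge2$ vertices and positive edge weights. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Fix an order $n>0$ and put

$$K=L^{2n},\qquad \rho=(\lambda_N/\lambda_2)^{2n},\qquad P=I-\mathbf 1\mathbf 1^T/N .$$

If $B=aI+bK$ with $a>0$ and $b\ge0$, the eigenvalues of $B$ on $\mathbf 1^\perp$ lie in $[\|B\|/\rho,\|B\|]$. Hence

$$\|Bx\|\ge a\|x\|,\qquad \|Bx\|\ge \|B\|\,\|Px\|/\rho,\qquad x^TBx\ge\|B\|\,\|Px\|^2/\rho. \tag{1}$$

### 2.2. Signal Prior

The approximately bandlimited prior of [5] is

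$$f\sim\mathcal N(0,A^{-1}),\qquad A=\alpha I+\gamma K. \tag{2}$$

The hyperparameters are $\vartheta=(\alpha,\gamma,\beta)$, where $\alpha>0$, $\gamma\ge0$, and $\beta>0$ is the fitted noise precision. The value $\gamma=0$ is included because the M step of [5] can return it. The prior is only a working model, and the true signal $f^*\in\mathbb R^N$ is deterministic.

### 2.3. Observation Model

At step $t$, one vertex $s_t$ is observed. The $j$-th observation of vertex $i$ equals $f_i^*+w_{i,j}$, where the $w_{i,j}$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$ is unknown. Indexing the noise by vertex is a standard device that does not change the law of the experiment ([11], Section 4.6). Define

$$S_i(m)=\sum_{j\le m}w_{i,j},\qquad \bar y_i(m)=f_i^*+\frac{S_i(m)}m,\qquad Z_t=\sum_i\sum_{j\le t}w_{i,j}^2,$$

and let $S(m)$ be the vector with entries $S_i(m)$.

After $t$ steps, let $y\in\mathbb R^t$ collect the observations, and let $\Psi$ have rows $e_{s_1}^T,\dots,e_{s_t}^T$. Let $m_{i,t}$ be the number of samples of vertex $i$, and put $M=\Psi^T\Psi=\operatorname{diag}(m_{i,t})$. The index $t$ is dropped when it is clear. The vector $\bar y$ has entries $\bar y_i(m_{i,t})$, with the value $0$ at unsampled vertices. The quantity $\mathrm{RSS}=\|y-\Psi\bar y\|^2$ is almost surely positive for all $t>N$.

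Given $\vartheta$, the posterior is $\mathcal N(\mu,C)$ with

$$C=(A+\beta M)^{-1},\qquad \mu=\beta C\Psi^Ty. \tag{3}$$

Put $B=A/\beta$ and $a=\alpha/\beta$. The vector of residual sums satisfies

$$r:=\Psi^T(y-\Psi\mu)=M(\bar y-\mu)=B\mu. \tag{4}$$

### 2.4. Problem Formulation

We measure accuracy by the posterior expectation of $\|f-f^*\|^2$,

$$\mathcal L_t=\|\mu_t-f^*\|^2+\operatorname{tr}C_t. \tag{5}$$

Theorem 2 of [5] asserts posterior consistency when the fitted $\vartheta_t$ are MML estimates satisfying

$$\lim_{t\to\infty}\frac{\operatorname{tr}A_t}{tN\beta_t}=0. \tag{6}$$

Our aim is to bound $\mathcal L_t$ without global optimality and without (6).

## 3. Algorithm

### 3.1. Hyperparameter and Signal Estimation

One EM iteration [12] computes (3) and $X=C+\mu\mu^T$. It then replaces $\vartheta$ by the unique maximizer $\vartheta^+$ of

$$Q(\vartheta'\mid\vartheta)=\ln\det A'-\operatorname{tr}(A'X)+t\ln\beta'-\beta'\big(\|y-\Psi\mu\|^2+\operatorname{tr}(MC)\big). \tag{7}$$

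Write $\Gamma=A^{-1}$. The optimality conditions are

$$\operatorname{tr}\Gamma^+=\operatorname{tr}X,\qquad \operatorname{tr}(K\Gamma^+)\le\operatorname{tr}(KX),\qquad \frac t{\beta^+}=\|y-\Psi\mu\|^2+\operatorname{tr}(MC), \tag{8}$$

with equality in the middle if $\gamma^+>0$. In particular, $\operatorname{tr}(A^+X)=N$.

The marginal likelihood need not attain its supremum, and the iterates may diverge. We therefore use a stopping test that does not presuppose convergence.

**Definition 1.** The value $\vartheta$ is *admissible* at step $t$ if

$$\|A\Gamma^+-I\|\le1/t,\qquad|\beta/\beta^+-1|\le1/t, \tag{9}$$

$$\beta\|r\|^2\le(\rho+2)\,t. \tag{10}$$

Condition (9) is the usual test on relative change. Condition (10) asks that the residual sums be at noise level, in the spirit of the discrepancy principle [13].

**Lemma 1.** *Fix data with $\mathrm{RSS}>0$. Every EM fixed point, and in particular every MML estimate, is admissible. From any initial value, all sufficiently late EM iterates are admissible, whether or not they converge.*

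The proof is in Appendix A.

### 3.2. Sample Selection

US chooses, with arbitrary tie-breaking,

$$s_{t+1}\in\arg\max_i\,(C_t)_{ii}. \tag{11}$$

Our upper bounds use only the following two properties of this rule, proved in Appendix B.

**Lemma 2.** *For any $\vartheta$, a vertex $s$ chosen by (11) satisfies*

$$m_s\le\min_i m_i+\|B\|,\qquad m_s\le\frac{t+(N-2)a}{2}. \tag{12}$$

The second bound does not involve $\gamma$. It remains useful however smooth the signal is believed to be.

### 3.3. Sequential Sampling and Estimation

An *admissible run* chooses its first $N+1$ vertices arbitrarily. At each step $t>N$, it proceeds as follows.

1. Choose any admissible $\vartheta_t$, for example by iterating EM until (9) and (10) hold.
2. Output $\mu_t$ and $C_t$ from (3).
3. Choose $s_{t+1}$ by (11) and observe it.

All choices are measurable functions of the past data and of independent randomization. This is the algorithm of [5] with a specified stopping test. By Lemma 1, it can be carried out with any EM initialization, and poor local maxima are allowed.

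## 4. Asymptotic Analysis

We begin with the design. Lemma 1 of [5] derives exploration from (6). The next lemma, proved in Appendix C, derives it from the noise.

**Lemma 3.** *There are $c,\theta>0$ such that every admissible run satisfies*

$$\mathbb P\Big(\min_i m_{i,t}<t/x\Big)\le c\,x^{-\theta} \tag{13}$$

*whenever $1\le x\le\sqrt t$ and $\|f^*\|\le\sigma t^{1/4}$. For every $f^*$, almost surely $\min_i m_{i,t}\ge t/(\ln t)^c$ for all large $t$.*

This leads to the main theorem, proved in Appendix D.

**Theorem 1.** *There are $c,\theta>0$, depending only on $N$ and $\rho$, such that the following hold for every admissible run.*

*(i) For every $f^*\in\mathbb R^N$, almost surely*

$$\mathcal L_t=O\big((\ln t)^c/t\big). \tag{14}$$

*(ii) For all $t>N$ and $1\le x\le t$,*

$$\sup_{\|f^*\|\le\sigma t^{1/4}}\mathbb P\big(\mathcal L_t>\sigma^2x/t\big)\le c\,x^{-\theta}. \tag{15}$$

*Moreover, for any run that uses (11), the bound (14) holds almost surely on the event that $\vartheta_t$ is admissible for all large $t$.*

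The posterior mass outside the ball of radius $\varepsilon$ about $f^*$ is at most $\mathcal L_t/\varepsilon^2$. Combining this with Lemma 1 gives the following.

**Corollary 1.** *Theorem 2 and Corollary 3 of [5] hold, with almost sure convergence, without condition (6) and with MML estimates replaced by arbitrary EM fixed points.*

We next determine when (6) is true. The proof is in Appendix E.

**Theorem 2.** *Consider any admissible run.*

*(i) Suppose $f^*$ is not constant. Then $\ln\det A-f^{*T}Af^*$ has a unique maximizer $(\alpha^*,\gamma^*)$ over $\alpha>0$, $\gamma\ge0$, and almost surely*

$$\vartheta_t\to(\alpha^*,\gamma^*,\sigma^{-2}),\qquad m_{i,t}=t/N+O(1),\qquad tC_t\to N\sigma^2I,$$

$$\limsup_{t\to\infty}\sqrt{\frac{t}{2\ln\ln t}}\;\|\mu_t-f^*\|=\sigma\sqrt N .$$

*In particular, (6) holds almost surely. Furthermore, $\sqrt t(\mu_t-f^*)$ converges in distribution to $\mathcal N(0,N\sigma^2I)$.*

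*(ii) Suppose $f^*$ is constant. Then (6) fails almost surely.*

Thus Theorem 1 could not be obtained for all signals by verifying the hypothesis of [5]. In case (i), the limiting covariance is that of the vertex averages under equal allocation, which minimizes their total variance $\sigma^2\sum_i1/m_i$ among fixed allocations. Slutsky's lemma also gives calibrated uncertainty.

**Corollary 2.** *For nonconstant $f^*$ and any admissible run, $(\mu_t-f^*)^TC_t^{-1}(\mu_t-f^*)$ converges in distribution to $\chi^2_N$. Hence the posterior credible ellipsoids have asymptotically exact coverage.*

## 5. Mean Square Error and an Example on Star Graphs

One might expect Theorem 2 to imply a mean square error of order $1/t$, and the tail in (15) to be exponential. The next theorem, proved in Appendix F, shows that neither holds in general.

**Theorem 3.** *(i) If the entries of $f^*$ are nonzero and pairwise distinct, every admissible run satisfies $t\,\mathbb E\|\mu_t-f^*\|^2\to N^2\sigma^2$.*

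*(ii) Let $\epsilon>0$ and $n=1/2$, and let $N$ be sufficiently large in terms of $\epsilon$. On the unweighted star with $N$ vertices, let $f^*$ equal $\sigma$ at the leaves and $(2+\sqrt N)\sigma$ at the center. There is $c'>0$, depending only on $N$ and $\epsilon$, such that every admissible run satisfies*

$$\mathbb P\big(\|\mu_t-f^*\|\ge\sigma\big)\ge c'\,t^{-\epsilon}\qquad\text{for all }t>N. \tag{16}$$

Taking $x=t/2$ in (15) shows that $\theta\le\epsilon$ for this graph. The polynomial form of (15) is therefore necessary, and its exponent cannot be made independent of the graph.

In the example, unlucky early observations make the center resemble the leaves. The center is then ignored for as long as the noise sums stay within a square root boundary. Polynomial tails for such exit times go back to Breiman [14].

## 6. Conclusions

On a fixed connected graph with Gaussian noise, the algorithm of [5] is consistent for every signal once EM is run to the test of Definition 1. Neither global likelihood maximization nor a bound on the hyperparameters is needed. The error has order $t^{-1/2}$ in probability and is asymptotically normal for nonconstant signals. However, exploration driven by noise can be slow, and rare runs can dominate the mean square error. We have not determined the best tail exponent for a given graph.

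## Appendix A. Proof of Lemma 1

The use of connectedness of the limit set follows Wu [15]. Boundary limit points of EM are studied in general by Chrétien and Hero [16]. We give a direct argument for the present model.

**Step 1: Fixed points.** Put $g=A\mu=\beta r$ and

$$H=A-ACA=\beta M-\beta^2MCM.$$

Then $0\preceq H\preceq\beta M$, so $\operatorname{tr}H\le\beta t$. Also $X-\Gamma=\Gamma(gg^T-H)\Gamma$. Let $u=\operatorname{tr}\Gamma$ and $v=\operatorname{tr}(K\Gamma)$. By (8),

$$g^T\Gamma^2g=u^+-u+\operatorname{tr}(\Gamma^2H).$$

Since $\Gamma\mathbf 1=\mathbf 1/\alpha$ and $\|\Gamma\|=1/\alpha$, this gives

$$\max\Big\{\|(I-P)g\|^2,\ \frac{\alpha^2}{\|A\|^2}\|g\|^2\Big\}\le\beta t+\alpha^2(u^+-u). \tag{A1}$$

The logarithm of $x/(\alpha+\gamma x)^2$ is 1-Lipschitz in $\ln x$. So the eigenvalues of $\Gamma K\Gamma$ on $\mathbf 1^\perp$ are within a factor $\rho$ of each other. If $\gamma^+>0$, then $v^+-v=g^T\Gamma K\Gamma g-\operatorname{tr}(\Gamma K\Gamma H)$. Therefore

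$$\gamma^+>0\ \text{ and }\ v^+\le v\quad\Longrightarrow\quad\|Pg\|^2\le\rho\beta t. \tag{A2}$$

At a fixed point we obtain

$$\|g\|^2\le(\rho+1)\beta t. \tag{A3}$$

Indeed, for $\gamma>0$ this follows from (A1) and (A2), and for $\gamma=0$ it follows from (A1) with $\|A\|=\alpha$. Hence fixed points are admissible.

**Step 2: Relative changes vanish.** Let $\ell$ be twice the log marginal likelihood, and let $\psi(x)=x-1-\ln x$. By (8), $\operatorname{tr}(A^+X)=N$ and $\operatorname{tr}(AX)\ge\operatorname{tr}(A\Gamma^+)$. The EM ascent inequality [12] then gives

$$\ell(\vartheta^+)-\ell(\vartheta)\ge Q(\vartheta^+\mid\vartheta)-Q(\vartheta\mid\vartheta)\ge\operatorname{tr}\psi(A\Gamma^+)+t\,\psi(\beta/\beta^+). \tag{A4}$$

Here $A$ and $\Gamma^+$ commute. In particular, an MML estimate is a fixed point.

The marginal covariance of $y$ is $\beta^{-1}I+\Psi\Gamma\Psi^T$, and $\Gamma\succeq\mathbf 1\mathbf 1^T/(N\alpha)$. Thus

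$$\ell(\vartheta)\le t\ln\beta-\beta\,\mathrm{RSS}-\ln\big(1+\beta t/(N\alpha)\big).$$

Along an EM sequence $\vartheta_l$, the likelihood is therefore nondecreasing and bounded. Moreover, $\beta_l$ stays in a compact subset of $(0,\infty)$, and $\alpha_l$ is bounded away from zero. By (A4), $A_l\Gamma_{l+1}\to I$ and $\beta_l/\beta_{l+1}\to1$. This proves (9) for large $l$.

The sequence $(\Gamma_l,\beta_l)$ is bounded and its increments tend to zero. Its set $\Omega$ of limit points is consequently compact and connected. The formula $C=(I+\beta\Gamma M)^{-1}\Gamma$ extends $C$, $\mu$ and $g=\beta r$ continuously to singular $\Gamma\succeq0$. To prove (10) for large $l$, it suffices to prove (A3) on $\Omega$.

**Step 3: At most two limit points are singular.** A limit point with nonsingular $\Gamma$ is a fixed point, by continuity of $Q$, and so satisfies (A3).

The eigenvalues of $\Gamma_l$ on $\mathbf 1^\perp$ are within a factor $\rho$ of each other. A singular limit thus has the form $\Gamma=\tau\mathbf 1\mathbf 1^T$ with $\tau\ge0$. Let $y_\bullet$ be the mean of all observations, and let $h=\beta\tau t/(1+\beta\tau t)$. Then $C=(1-h)\Gamma$ and $\mu=hy_\bullet\mathbf 1$. The two equalities in (8) pass to the limit and become

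$$h\tau=h^2y_\bullet^2,\qquad t/\beta=\|y-y_\bullet\mathbf 1\|^2+t(1-h)^2y_\bullet^2+t(1-h)\tau .$$

If $\tau=0$, then $\beta=t/\|y\|^2$. If $\tau>0$, then $\tau=hy_\bullet^2$ and $\beta t(1-h)y_\bullet^2=1$. Hence $\beta=(t-1)/\|y-y_\bullet\mathbf 1\|^2$, which determines $h$ and $\tau$.

**Step 4: Singular limit points satisfy (A3).** Suppose $z\in\Omega$ violates (A3). Violation is an open condition, and at most two points of $\Omega$ can violate (A3). So $z$ is isolated in $\Omega$, and by connectedness the whole sequence converges to $z=(\tau\mathbf 1\mathbf 1^T,\beta)$.

If $\tau>0$, then $\alpha_l^2(u_{l+1}-u_l)\to0$. If $\tau=0$, then $u_l\to0$, so $u_{l+1}<u_l$ infinitely often. In both cases, (A1) gives $\|(I-P)g\|^2\le\beta t$ at $z$.

Since $0<v_l\to0$, we have $v_{l+1}<v_l$ for infinitely many $l$. If $\gamma_{l+1}>0$ for infinitely many of these $l$, then (A2) gives $\|Pg\|^2\le\rho\beta t$ at $z$. This proves (A3) at $z$, a contradiction.

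Otherwise, $\gamma_{l+1}=0$ for infinitely many of these $l$. Chebyshev's sum inequality gives $v\le u\operatorname{tr}K/N$, with equality when $\gamma=0$. Hence $u_{l+1}<u_l$ for those $l$. Along the same subsequence, $A_l\Gamma_{l+1}\to I$ forces $\alpha_l/\|A_l\|\to1$. Now (A1) gives $\|g\|^2\le\beta t$ at $z$, again a contradiction. $\square$

## Appendix B. Proof of Lemma 2 and Consequences of Admissibility

**Proof of Lemma 2.** Let $G=(B+M)^{-1}=\beta C$. If $m_s>0$, then for every $i$,

$$1/m_s\ge G_{ss}\ge G_{ii}\ge1/(B_{ii}+m_i).$$

This proves the first bound, which is trivial when $m_s=0$.

For the second bound, define the probability vector $p_i=(a+m_i)/(Na+t)$. Since $K\mathbf 1=0$, we have $Gp=\mathbf 1/(Na+t)$. In the norm $\|x\|_G^2=x^TGx$, it follows that

$$\|e_i-p\|_G^2=G_{ii}-1/(Na+t).$$

So $s$ maximizes $\|e_i-p\|_G$, and the maximum is positive because $N\ge2$. Apply the triangle inequality to

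$$p_s(e_s-p)=-\sum_{i\ne s}p_i(e_i-p).$$

It gives $p_s\le1-p_s$, which is the second bound. $\square$

Dividing the observations by $\sigma$ and multiplying $\vartheta$ by $\sigma^2$ preserves (9)–(11). **From now on, we take $\sigma=1$.**

**Lemma A1.** *If $\vartheta$ is admissible at a step $t\ge4(N+1)$, then*

$$\mu^TA\mu\le2N,\qquad\operatorname{tr}(K\Gamma)\le2\operatorname{tr}(KX),\qquad t-N-1\le\beta\|y-\Psi\mu\|^2\le t+1, \tag{A5}$$

$$\max\{\|\mu\|^2,\ t/\beta,\ \|r\|^2\}\le c_1\big(Z_t+\|f^*\|^2\big). \tag{A6}$$

**Proof.** By (9), $A^+/2\preceq A\preceq2A^+$. Then (A5) follows from (8), (9), $\operatorname{tr}(A^+X)=N$ and $0\le\beta\operatorname{tr}(MC)\le N$.

The vector $\mu$ is the unique minimizer of

$$\Phi(x)=\sum_im_i(\bar y_i-x_i)^2+x^TBx.$$

From $\Phi(\mu)\le\Phi(\bar y)$ and (1), we get $\|P\mu\|^2\le\rho\|\bar y\|^2$. From $\Phi(\mu)\le\Phi(0)$, we get $|\mu_i|\le2\|\bar y\|$ at a most sampled vertex. Together these give $\|\mu\|\le c\|\bar y\|$.

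Next, write

$$\beta\|y-\Psi\mu\|^2=\beta\,\mathrm{RSS}+\beta\sum_im_i(\bar y_i-\mu_i)^2.$$

By (4) and (10), the vertices with $m_i\ge4(\rho+2)$ contribute at most $t/4$ to the last term. The other vertices contribute at most $c\beta\|\bar y\|^2$. Thus (A5) gives $t/2\le\beta(\mathrm{RSS}+c\|\bar y\|^2)$.

Finally, $\mathrm{RSS}\le Z_t$ and $\|\bar y\|^2\le2\|f^*\|^2+2Z_t$. This bounds $\|\mu\|^2$ and $t/\beta$, and (10) then bounds $\|r\|^2$. $\square$

## Appendix C. Proof of Lemma 3

Put $J=4N^2$ and $D=4\rho\sqrt{c_1(2NJ+1)}$. Call a positive integer $q$ *separated* if

$$|\bar y_i(m)|\ge D/\sqrt q,\qquad|\bar y_i(m)-\bar y_j(m')|\ge D/\sqrt q$$

for all $i\ne j$ and all $m,m'\in[q,Jq]$. Call $q$ *good* if it is separated and $Z_{Jq}\le2NJq$. These events depend on the noise array and on $f^*$, but not on the run.

**Step 1: A good scale forces exploration.** We claim that

$$q\text{ good and }q\ge\max\{6,\|f^*\|^2\}\quad\Longrightarrow\quad\min_im_{i,Jq}\ge q. \tag{A7}$$

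Only the steps $Nq\le t\le Jq$ are used, and they satisfy $t\ge4(N+1)$. Put $\Delta=D/\sqrt q$. At these steps, (A6) gives

$$\|B\mu\|=\|r\|\le q\Delta/(4\rho). \tag{A8}$$

Call a vertex *heavy* if $m_{i,t}\ge q$. By (4), a heavy vertex has $|\mu_i-\bar y_i|\le\Delta/4$.

Since $t\ge Nq$, there is a heavy vertex, so $\|\mu\|\ge\Delta/2$. By (1) and (A8), $a\le q/2$. The second bound in (12) and induction on $t$ now give

$$\max_im_{i,t}\le\max\{Nq,\ t/2+Nq/4\}.$$

For $t\ge3Nq$, the vertices other than a most sampled one therefore hold at least $t/2-Nq/4\ge Nq$ samples in total. So there are two heavy vertices $i,j$. They satisfy $|\mu_i-\mu_j|\ge\Delta/2$, and hence $\|P\mu\|\ge\Delta/(2\sqrt2)$. By (1) and (A8),

$$\|B_t\|\le q\qquad\text{for }3Nq\le t\le Jq.$$

At step $Jq$, some vertex has at least $4Nq$ samples. It was last selected at a step $t\in[3Nq,Jq)$ at which it had at least $4Nq-1$ samples. The first bound in (12) gives $\min_im_{i,t}\ge4Nq-1-q\ge q$. This proves (A7).

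**Step 2: Each scale has a chance of being separated.** Let $q_k=(2J)^k$, so that $Jq_{k-1}=q_k/2$. Let $\mathcal H_k$ be generated by the $w_{i,j}$ with $j\le Jq_k$, and put $U_k=\|S(Jq_k)\|^2/(NJq_k)$. Then

$$\mathbb EU_k=1,\qquad\mathbb E[U_k\mid\mathcal H_{k-1}]\le1+U_{k-1}/4.$$

By sorting the entries of $f^*$, choose distinct nonzero integers $z_i\in[-N,N]$ such that $z_if_i^*\ge0$ and $(z_i-z_j)(f_i^*-f_j^*)\ge0$. Then $q=q_k$ is separated whenever

$$\big|\sqrt q\,S_i(m)/m-2Dz_i\big|<D/2\qquad\text{for all }i\text{ and }m\in[q,Jq]. \tag{A9}$$

Given $\mathcal H_{k-1}$, the process $(S(m)/\sqrt q)_{m\ge q/2}$ has the law of $(W(m/q))_{m\ge q/2}$. Here $W$ is a standard $N$-dimensional Brownian motion started at time $1/2$ from $S(q/2)/\sqrt q$. If $U_{k-1}\le8$, the starting point has norm at most $2\sqrt N$.

Consider the event that $|W_i(u)/u-2Dz_i|<D/2$ for all $i$ and all $u\in[1,J]$. Its probability is positive. It is also continuous in the starting point, since it is a Gaussian convolution of a bounded function. There are finitely many possible vectors $z$. By compactness and (A9), there is $\delta\in(0,1/2]$, depending only on $N$ and $\rho$, such that

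$$\mathbb P(q_k\text{ separated}\mid\mathcal H_{k-1})\ge2\delta\qquad\text{on }\{U_{k-1}\le8\}.$$

**Step 3: Combining the scales.** We use a standard drift argument [17]. Let $I_k$ indicate that $q_k$ is not separated. Then

$$\mathbb E[(1+\delta U_k)I_k\mid\mathcal H_{k-1}]\le1-2\delta\,1_{\{U_{k-1}\le8\}}+\delta+\delta U_{k-1}/4\le(1-\delta)(1+\delta U_{k-1}).$$

For the last inequality, the middle expression is at most $1-\delta+\delta U_{k-1}/2$, both when $U_{k-1}\le8$ and when $U_{k-1}>8$. By iteration, any $j$ given consecutive scales all fail to be separated with probability at most $2(1-\delta)^j$.

Let $t\ge36$ and $1\le x\le\sqrt t$. The interval $[t/x,t/J]$ contains at least $\log_{2J}(x/J)-1$ scales $q_k$. Chernoff's bound gives $\mathbb P(Z_{Jq}>2NJq)\le(2/e)^q$, which we sum over $q\ge t/x\ge x$. Consequently,

$$\mathbb P\big(\text{no good }q\in[t/x,t/J]\big)\le c\,x^{-\theta}. \tag{A10}$$

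Every $q$ in this interval is at least $\sqrt t$, so (A7) proves (13). The case $t<36$ is covered by enlarging $c$.

For the almost sure statement, apply (A10) with $t=2^j$ and $x=j^{2/\theta}$ for large $j$. The Borel–Cantelli lemma, (A7) and monotonicity of the counts give the claim. This part uses admissibility only at large steps. $\square$

## Appendix D. Proof of Theorem 1

Define

$$\Xi_t=\frac1t\Big(\sum_i\max_{m\le t}S_i(m)^2+Z_t+\|f^*\|^2\Big).$$

Suppose that $t\ge4(N+1)$, that $\vartheta_t$ is admissible, and that $\min_im_{i,t}\ge t/x$. By (4),

$$\mu_i-f_i^*=\frac{S_i(m_i)-r_i}{m_i}.$$

Also $\operatorname{tr}C\le Nx/(\beta t)$. Hence (A6) gives

$$t\mathcal L_t\le c\,x^2\,\Xi_t. \tag{A11}$$

By the laws of large numbers and of the iterated logarithm, $\Xi_t=O(\ln t)$ almost surely. Together with the almost sure part of Lemma 3, this proves (i). It also proves the last assertion of the theorem, since only large steps were used.

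For (ii), Doob's inequality gives $\mathbb E\Xi_t\le5N+1$. Apply (13) and (A11) with $x^{1/3}$ in place of $x$, and then Markov's inequality:

$$\mathbb P(t\mathcal L_t>x)\le c\,x^{-\theta/3}+\mathbb P(c\,\Xi_t>x^{1/3})\le c\,x^{-\theta/3}+c\,x^{-1/3}.$$

Renaming $\theta$ proves (15). The steps $t<4(N+1)$ are covered by enlarging $c$. $\square$

## Appendix E. Proof of Theorem 2

All counts tend to infinity almost surely, so $\mathrm{RSS}/t\to1$. By (A5) and (A6), $\beta_t$ is almost surely bounded away from $0$ and $\infty$. Applying (12) at the last selection of a most sampled vertex gives, for $t>N+1$,

$$\max_im_{i,t}\le\min_im_{i,t}+N+1+\max_{N<j<t}\|B_j\|. \tag{A12}$$

**(i)** We have $\mu_t\to f^*$ and $Pf^*\ne0$. By (1) and (A5), $\|A_t\|\le2N\rho/\|P\mu_t\|^2=O(1)$. So $\|B_t\|=O(1)$, and (A12) gives $m_{i,t}=t/N+O(1)$.

By (4), $r_t=O(1)$ and $\mu_t=\bar y+O(1/t)$. Thus $\|y-\Psi\mu_t\|^2=\mathrm{RSS}+O(1/t)$, and (A5) gives $\beta_t\to1$. It follows that $tC_t\to NI$.

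The matrices $A_t^+$ are bounded by (9), and their inverses are bounded by (8). Since $X_t\to f^*f^{*T}$, every limit point of $A_t^+$ maximizes $\ln\det A-f^{*T}Af^*$. This function is strictly concave in $(\alpha,\gamma)$, so its maximizer is unique. Hence $A_t^+$ converges to the maximizer, and by (9) so does $A_t$.

Finally, $\max_{i,\,j\le t}|w_{i,j}|=O(\sqrt{\ln t})$ almost surely. Therefore

$$\mu_t-f^*=\frac Nt\,S(\lfloor t/N\rfloor)+O\big(\sqrt{\ln t}/t\big).$$

The normal limit follows because $S(m)\sim\mathcal N(0,mI)$. The almost sure rate follows from the law of the iterated logarithm, $\limsup_m\|S(m)\|/\sqrt{2m\ln\ln m}=1$.

**(ii)** On the event (6), we have $\|B_t\|=o(t)$, and hence $\|A_t\|=o(t)$. By (A12), eventually $\min_im_{i,t}\ge t/(2N)$. Since $Kf^*=0$, (A5) and (A11) give

$$\frac{\operatorname{tr}K}{\|A_t\|}\le\operatorname{tr}(K\Gamma_t)\le2\operatorname{tr}(KX_t)\le2\|K\|\mathcal L_t\le\frac{c\|K\|\,\Xi_t}{t}.$$

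Thus $\Xi_t\to\infty$ on this event. But Fatou's lemma gives $\mathbb E\liminf_t\Xi_t<\infty$, so the event has probability zero. $\square$

## Appendix F. Proof of Theorem 3

**Part (i).** Let $\eta>0$ be the smallest gap among $0,f_1^*,\dots,f_N^*$, and let $q=\lfloor t/J\rfloor$. For large $t$, this $q$ is separated if $|S_i(m)|\le\eta m/4$ for all $i$ and all $m\ge q$. By Gaussian tail bounds, $q$ is good except with probability exponentially small in $t$.

When $q$ is good and $t$ is large, (A7) and (A11) give $t\|\mu_t-f^*\|^2\le c\,\Xi_t$. In every case, (A6) gives $t\|\mu_t-f^*\|^2\le c\,t^2\Xi_t$. By Doob's inequality, $\Xi_t$ is bounded in $L^4$. The Cauchy–Schwarz inequality now shows that $t\|\mu_t-f^*\|^2$ is bounded in $L^2$ for large $t$. It is therefore uniformly integrable, and the normal limit in Theorem 2 gives the claim.

**Part (ii).** Label the center $0$ and the leaves $1,\dots,k$, where $k=N-1$. Put $R=N/140$. Take $N\ge420$ so large that $(1-2e^{-R/32})^N\ge2^{-\epsilon}$ and $2e^{-R/32}<1$. Fix a horizon $T>N$. In Steps 1–3 the true signal is $\mathbf 1$, and Step 4 changes the measure.

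**Step 1: A noise event of polynomial probability.** Split the sample indices into blocks $\{2^j,\dots,2^{j+1}-1\}$ with $j\ge0$. Let $\mathcal E_T$ be the event that, for every vertex and every $j\le\log_2T$, all partial noise sums within block $j$ have modulus at most $\frac14\sqrt{R2^j}$.

By the Gaussian maximal inequality, each vertex and block fails with probability at most $2e^{-R/32}$. Independence gives $\mathbb P(\mathcal E_T)\ge(2T)^{-\epsilon}$. Summing a geometric series shows that on $\mathcal E_T$,

$$|S_i(m)|\le\sqrt{Rm}\qquad\text{for all }i\text{ and }m\le T. \tag{A13}$$

Let $\mathcal F_m$ be the event that $3m/4\le\sum_{j\le m}w_{i,j}^2\le2m$ for all $i$. Then

$$\mathbb P(\mathcal F_m^c\mid\mathcal E_T)\le(2m)^\epsilon\,\mathbb P(\mathcal F_m^c).$$

For $m\le T$, this holds because later blocks are independent of $\mathcal F_m$ and $\mathcal E_m$. For $m>T$, it follows from the bound on $\mathbb P(\mathcal E_T)$.

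The right side decays exponentially in $m$. So there is $j_0$, independent of $T$, such that

$$\mathcal E'_T=\mathcal E_T\cap\bigcap_{m\ge j_0}\mathcal F_m\qquad\text{satisfies}\qquad\mathbb P(\mathcal E'_T)\ge\tfrac12(2T)^{-\epsilon}.$$

**Step 2: Bounds on the hyperparameters.** Work on $\mathcal E'_T$, at steps $t\le T$ beyond a threshold that depends only on $N$ and $\epsilon$.

We have $\mathrm{RSS}\ge\frac34(t-Nj_0)-NR$, so (A5) gives $\beta\le2$. Since $Z_t\le2Nt$, (A6) gives $1/\beta\le c$ and $\|r\|\le c\sqrt t$. By (4) and (A13), a most sampled vertex then has $\mu_i\ge1/2$. So (A5) gives $\alpha\le8N$.

Hence there is an integer $m^*\ge4(N+1)$, depending only on $N$ and $\epsilon$, such that $t\le T$ and $m_{0,t}\ge m^*$ imply

$$\beta\le2,\qquad\beta m_0\ge64N^2\ge\max\{\alpha^2,k\alpha\}. \tag{A14}$$

**Step 3: The center receives at most $m^*$ samples.** Suppose that (11) selects the center at a step $t\le T$ with $m_{0,t}\ge m^*$. For the leaves, put $d_i=\alpha+\beta m_i$ and $b_i=d_i+\gamma$. Let $V=C_{00}$.

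Under the posterior, given $f_0$, the leaves are independent. Leaf $i$ has variance $1/b_i$ and regression coefficient $\gamma/b_i$ on $f_0$. Therefore

$$\frac1V=\alpha+\beta m_0+\gamma\sum_{i=1}^k\frac{d_i}{b_i},\qquad C_{ii}=\frac1{b_i}+\frac{\gamma^2}{b_i^2}V.$$

Since the center is selected, $V\ge C_{ii}$. This yields

$$\frac1{b_i}\le V,\qquad\frac1V\le\frac{b_i^2-\gamma^2}{b_i}\le2d_i.$$

With $d=\min_id_i$, we get $k\gamma d/(d+\gamma)\le2d$. So $\gamma/b_i\le2/k$ for all leaves. Using (A14),

$$1/V\ge\beta m_0+(k-2)\gamma\ge(k-2)(\alpha+\gamma). \tag{A15}$$

The vector $\nu=\mu-\mathbf 1$ solves $(A+\beta M)\nu=\xi$, where $\xi_i=\beta S_i(m_i)-\alpha$. By (A13) and (A14),

$$|\xi_i|\le\sqrt{2R\beta m_i}+\sqrt{\beta m_0}.$$

Since $R\ge3$ and $\beta m_0\le1/V\le b_i$, we obtain $|\xi_0|\le2\sqrt{R/V}$, and $|\xi_i|\le2\sqrt{Rb_i}$ at the leaves. Also $k\gamma V\le2$ by (A15). Consequently,

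$$|\nu_0|=V\Big|\xi_0+\sum_{i=1}^k\frac{\gamma\xi_i}{b_i}\Big|\le2\sqrt{RV}\,(1+k\gamma V)\le6\sqrt{RV},$$

$$|\nu_i-\nu_0|=\Big|\frac{\xi_i}{b_i}-\frac{d_i}{b_i}\nu_0\Big|\le8\sqrt{RV}.$$

The posterior variance of $f_i-f_0$ is $1/b_i+(d_i/b_i)^2V\le2V$. Summing over the edges gives

$$\operatorname{tr}(LX)\le k(2+64R)V\le65kRV.$$

On the other hand, the nonzero eigenvalues of $L$ are $1$, with multiplicity $k-1$, and $N$. So (A15) gives

$$\operatorname{tr}(L\Gamma)\ge\frac k{\alpha+\gamma}\ge k(k-2)V.$$

As $K=L$, the middle inequality of (A5) now requires $N-3\le130R=13N/14$. This is false for $N\ge420$. Hence $m_{0,T}\le m^*$ on $\mathcal E'_T$.

**Step 4: Change of measure.** This step follows the usual method for bandit lower bounds [18]. When $K=L$, clipping the coordinates of $x$ to $[-\|\bar y\|_\infty,\|\bar y\|_\infty]$ does not increase the function $\Phi$ of Appendix B. Thus $|\mu_0|\le\|\bar y\|_\infty\le1+\sqrt R$ at step $T$ on $\mathcal E'_T$.

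Let $Y$ be the sum of $y_t-1$ over the steps $t\le T$ at which the center is observed. Define

$$\mathcal D_T=\big\{m_{0,T}\le m^*,\ \ |Y|\le\sqrt{Rm^*},\ \ |(\mu_T)_0|\le1+\sqrt R\big\}.$$

This event is determined by the history up to step $T$, including the randomization. Under the signal $\mathbf 1$, it contains $\mathcal E'_T$ and so has probability at least $\frac12(2T)^{-\epsilon}$.

The signal in the theorem is $f^*=\mathbf 1+he_0$ with $h=1+\sqrt N$. The likelihood ratio of the history under $f^*$ to that under $\mathbf 1$ is $\exp(hY-h^2m_{0,T}/2)$, because the selection probabilities cancel. Hence

$$\mathbb P_{f^*}(\mathcal D_T)\ge\tfrac12(2T)^{-\epsilon}\exp\big(-h\sqrt{Rm^*}-h^2m^*/2\big).$$

On $\mathcal D_T$ we have $f_0^*-(\mu_T)_0\ge1$. This proves (16). $\square$
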